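# Optimal Weights for Nonconvex Sorted ℓ₁ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvex sorted $\ell_1$ penalty of Huang, Shi and Yan gives small weights to large components, and its algorithms return a local minimizer. We ask which weights make the true signal the only local minimizer with the fewest Gaussian measurements. We consider signals on a fixed support of size $k\ll n$ whose magnitudes drop by a large factor every $s$ ranks. For every weight sequence that is constant after $O(k)$ ranks, we find the sharp threshold $2M_\lambda\log(n/k)$, where $M_\lambda$ comes from a scalar differential equation. We then minimize over all weights. The optimal value solves $k=s+4M\log(M/s)$, whereas $\ell_1$ has $M=k$. The optimal weights are asymptotically unique: they grow geometrically to $1/2$ and then jump to $1$. For large $k/s$, weights with a bounded number of levels need four times as many measurements. Above the threshold, iteratively reweighted $\ell_1$ minimization converges linearly to the signal from any starting point.

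**Keywords:** Nonconvex sorted $\ell_1$, Local minimizer, Phase transition, Optimal weights, Iteratively reweighted $\ell_1$ minimization.

## 1 Introduction

In compressed sensing, a $k$-sparse vector $x\in\mathbb R^n$ is to be found from $Ax$, where $A\in\mathbb R^{m\times n}$ and $m<n$. If $A$ is Gaussian and $k\ll n$, then $\ell_1$ minimization needs about $2k\log(n/k)$ measurements, whatever the nonzero magnitudes are [2, 3].

To use fewer measurements, Huang, Shi and Yan [1] proposed the problem
$$\min_u\ R_\lambda(u):=\sum_{i=1}^n\lambda_i|u|_{[i]}\quad\text{subject to } Au=Ax. \tag{1.1}$$
Here $|u|_{[1]}\ge|u|_{[2]}\ge\cdots$ are the sorted magnitudes, and $0\le\lambda_1\le\dots\le\lambda_n=1$. They showed that iteratively reweighted $\ell_1$ minimization stops at a local minimizer. In most of their experiments on electrocardiography data, the geometric weights $\lambda_i=e^{-r(K-i)/K}$, $i\le K$, gave smaller errors than weights with two levels.

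This raises a design question. Weights close to $1$ gain little over $\ell_1$. Small weights let wrong columns of $A$ imitate the signal cheaply, which creates spurious local minimizers. Which weights are best?

Fix a support $S$ of size $k$, an integer $1\le s\le k$, and a number $\Gamma>1$. Let
$$\mathcal X(s,\Gamma)=\{x:\ \operatorname{supp}x\subseteq S,\ \ |x|_{[i]}\ge\Gamma|x|_{[i+s]}\text{ for all }i\}.$$
For $s=k$ this class contains every vector supported in $S$, and smaller $s$ means faster decay. Given $A$, we call $\lambda$ **benign** for $\mathcal X(s,\Gamma)$ if every $x$ in the class is the only local minimizer of its problem (1.1). A global minimizer always exists, so $x$ is then also the unique global minimizer.

Our results are the following.

- We attach a number $M_\lambda$ to every weight sequence. If $\lambda$ is constant after $O(k)$ ranks, it is not benign below $2(1-\varepsilon)M_\lambda\log(n/k)$ measurements. It is benign above $2(1+\varepsilon)M_\lambda\log(n/k)$ measurements when $\Gamma\ge700/\varepsilon^2$ (Theorems 3 and 4).
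- We solve the design problem. The least value $M^*$ of $M_\lambda$ is given by $k=s+4M^*\log(M^*/s)$. The asymptotically unique optimal weights have the form used in [1], with an extra factor $1/2$ (Theorem 1).
- For each fixed $\Gamma>1$ and large $k/s$, the best threshold is asymptotic to $k\log(n/k)/(2\log(k/s))$. With a bounded number of levels it is four times larger (Corollary 1).
- Above the threshold, the reweighted algorithm of [1] recovers $x$ from any starting point, at a linear rate depending only on $\varepsilon$ and $k/s$ (Theorem 4).

### 1.1 Notation

We take $S=\{1,\dots,k\}$ and write $L=\log(n/k)$. Asymptotic statements refer to
$$k\to\infty,\qquad n/k\to\infty,\qquad k/s\ \text{bounded}.$$
The abbreviation w.h.p. means with probability tending to one when $A$ has independent $N(0,1)$ entries.

The columns of $A$ are $a_i$, and $\|\cdot\|$ is the Euclidean norm. The vector $u_T$ agrees with $u$ on $T$ and is zero elsewhere. We put $\lambda_i=1$ for $i>n$, and $\lambda(t)=\lambda_{\lceil t\rceil}$ for real $t>0$. The shifted penalty is
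$$R^j_\lambda(u)=\sum_i\lambda_{j+i}|u|_{[i]}.$$
By the rearrangement inequality (see [1, Theorem 1]), $R_\lambda^j(u)$ is the minimum of $\sum_iw_i|u_i|$ over all one-to-one assignments $w$ of the weights $\lambda_{j+1},\lambda_{j+2},\dots$ to the components. Hence it is nondecreasing in each $|u_i|$ and $1$-Lipschitz for $\|\cdot\|_1$.

### 1.2 Organization

Section 2 reviews related work. Section 3 defines $M_\lambda$ and minimizes it. Sections 4 and 5 prove the two sides of the threshold. Section 6 compares the standard weights with the optimal ones, and Section 7 concludes.

## 2 Previous Works

Tran and Webster [6] proved that global minimization of $R_\lambda$, with $\lambda_{k+1}>0$, recovers all $k$-sparse vectors under the null space property [17] of $\ell_1$. They also treated its boundary case. Their results do not concern local minimizers or quantify the effect of the weights.

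Weights in $\{0,1\}$ give iterative support detection (ISD) and the trimmed lasso. Wang and Yin [4] designed ISD for fast decaying signals and analyzed its subproblems through a truncated null space property. They left a recovery guarantee for the whole iteration open. Amir, Basri and Nadler [7] proved recovery guarantees for the trimmed lasso at points with a sufficiently small objective value. Two positive levels were introduced in [5].

Guarantees for all local minimizers of penalized regression problems appear in [8, 9]. They assume restricted curvature conditions of the kind used for $\ell_1$. For the $\ell_p$ penalty with $p<1$, every basic feasible solution is a local minimizer [10].

Other algorithms can also profit from unequal magnitudes. Two-step reweighting strictly improves the $\ell_1$ threshold for certain magnitude distributions [11]. See also [12] for orthogonal matching pursuit on strongly decaying signals, and [13] for message passing when $k\ll n$. We know of no earlier sharp threshold or optimal weight design for general $R_\lambda$.

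Our proofs borrow several ideas. The greedy construction in Lemma 2 is a damped matching pursuit [18], close to the successive encoder for sparse regression codes in [14]. The constraints on partial sums in Lemma 4 follow the pattern of Derrida's generalized random energy model [15]. Testing a local minimizer in the direction of the true signal is used in [9]. The main new step is that the greedy construction is asymptotically optimal for $R_\lambda$ (Lemmas 5 and 6).

## 3 Effective Weights and the Optimal Sequence

For $M>0$, define the **effective weight** $\Lambda=\Lambda_M$ on $[0,\infty)$ by
$$M(\Lambda^2)'=(\Lambda-\lambda)^2,\qquad \Lambda(t)=1\ \text{ for } t\ge n. \tag{3.1}$$
The equation is solved backwards, one unit interval at a time. On $(i-1,i]$ the solution cannot cross the constant $\lambda_i$, and it stays positive because $(\log\Lambda^2)'\le1/M$. So $\Lambda$ is nondecreasing and $\lambda\le\Lambda\le1$. It is continuous in $M$. By the comparison principle for $\Lambda'=(\Lambda-\lambda)_+^2/(2M\Lambda)$, it is also nondecreasing in $M$ and in the function $\lambda$.

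Let $Q(t)=s+\int_0^t\lambda^2$, and define
$$M_\lambda=\min\{M>0:\ Q(t)\le M\Lambda_M(t)^2\ \text{ for all } 0\le t\le k-s\}. \tag{3.2}$$
The inequality holds for every $M\ge M_\lambda$. If $\lambda_{K+1}=1$, then $M\Lambda_M^2\ge Me^{-K/M}\ge M-K$. Therefore
$$s\le M_\lambda\le k+K. \tag{3.3}$$

To interpret (3.2), suppose that $j$ components of the signal are ranked correctly and the next $s$ are missed. An error of unit norm on these components saves at most $\sqrt{Q(j)}$ in the weighted norm. We will show that compensating for it with wrong columns costs about $\sqrt M\Lambda_M(j)$, where $M=m/(2L)$.

Two special cases are immediate.

- For $\ell_1$ we have $\Lambda=1$ and $M_\lambda=k$.
- For ISD, $\lambda_i=0$ for $i\le K$ and $\lambda_i=1$ otherwise. Then $\Lambda^2=e^{-(K-t)_+/M}$, and (3.2) requires $K\le M\log(M/s)$ and $k-K\le M$. Up to rounding, the best $K$ gives
$$k=M+M\log(M/s). \tag{3.4}$$

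Let $M^*\ge s$ be the solution of
$$k=s+4M^*\log(M^*/s), \tag{3.5}$$
and let
$$\lambda_i^*=\begin{cases}\dfrac12\exp\left(-\dfrac{k-s-i}{8M^*}\right),& i\le k-s,\\[2mm] 1,& i>k-s.\end{cases} \tag{3.6}$$

**Theorem 1.** *Every weight sequence satisfies $M_\lambda\ge M^*$, and $M_{\lambda^*}\le M^*+1$. If $M_\lambda=(1+o(1))M^*$, then $\frac1k\sum_{i\le k}|\lambda_i-\lambda_i^*|\to0$.*

*Proof.* Write $K=k-s$.

Part 1: the lower bound. Let $M=M_\lambda$ and $Z=Q+M\Lambda^2$. By (3.1),
$$Z'=\lambda^2+(\Lambda-\lambda)^2=\tfrac12\Lambda^2+2(\lambda-\tfrac12\Lambda)^2 .$$
Integrating $(\log Z)'$ over $[0,K]$ gives
$$\log\frac Ms-\frac K{4M}=\log\frac{Z(0)}{2s}+\log\frac{2M}{Z(K)}+\int_0^K\left[\frac{M\Lambda^2-Q}{4MZ}+\frac{2(\lambda-\Lambda/2)^2}{Z}\right]dt. \tag{3.7}$$
Since $s\le Q\le M\Lambda^2\le M$ on $[0,K]$, every term on the right is nonnegative. Thus $K\le4M\log(M/s)$, which means $M\ge M^*$.

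Part 2: attainment. Let $M=M^*$ and $\ell(t)=\frac12e^{-(K-t)/(8M)}$. On $[0,K]$, the function $2\ell$ solves the differential equation in (3.1) with $\ell$ in place of $\lambda$, and $2\ell(K)=1$. Also $s+\int_0^t\ell^2=4M\ell(t)^2$ by (3.5).

On $(0,K]$ we have $\ell\le\lambda^*\le e^{1/(8M)}\ell$. Hence the weights $\lambda^*$ satisfy $\Lambda_M\ge2\ell$ and $Q\le e^{1/(4M)}M\Lambda_M^2$. It follows that $M_{\lambda^*}\le e^{1/(4M)}M\le M+1$.

Part 3: uniqueness. If $M=M_\lambda=(1+o(1))M^*$, then each term on the right of (3.7) is $o(1)$. Since $Z\le2M$, we get
$$\int_0^K(M\Lambda^2-Q)=o(k^2),\qquad\int_0^K(\lambda-\Lambda/2)^2=o(k).$$
We also get $Z(t)=(2+o(1))se^{t/(4M)}=(8+o(1))M\ell(t)^2$ uniformly on $[0,K]$. As $2M\Lambda^2=Z+(M\Lambda^2-Q)$, it follows that $\int_0^K|\Lambda-2\ell|=o(k)$. Hence $\int_0^K|\lambda-\ell|=o(k)$.

Finally, $Z(K)=(2-o(1))M$ forces $\Lambda(K)\to1$. So $\int_K^k(\Lambda-\lambda)^2\le M(1-\Lambda(K)^2)=o(k)$, and $\int_K^k|1-\lambda|=o(k)$. ∎

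Weights with few levels cannot keep $\lambda$ close to $\Lambda/2$, and they lose the factor $4$ in (3.5).

**Theorem 2.** *If $\lambda$ takes at most $q$ values, then $k-s\le M_\lambda\log(M_\lambda/s)+8qM_\lambda$. In particular,*
$$M_\lambda\ge\frac{k-s}{\log(k/s)+8q}.$$

*Proof.* Let $M=M_\lambda$. We bound the integral of $1-M(\log\Lambda^2)'$ over a subinterval of $[0,k-s]$ on which $\lambda=\omega$ is constant. If $\omega=0$, the integrand vanishes.

Suppose $\omega>0$. Where $\Lambda\le2\omega$, we have $Q\le4M\omega^2$ and $Q'=\omega^2$. This part has length at most $4M$, and the integrand is at most $1$. By (3.1), the remaining part contributes at most
$$2M\int_{2\omega}^\infty\left(\frac{y}{(y-\omega)^2}-\frac1y\right)dy=2M(1+\log2)<4M.$$
Summing over the levels and using $\Lambda(0)^2\ge s/M$ proves the first claim. The second follows from it when $M\le k$, and is trivial otherwise. ∎

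## 4 Spurious Local Minimizers below the Threshold

We use the following consequences of Gordon's comparison theorem [16]. Let $Y$ be a compact subset of the unit sphere of $\mathbb R^n$, and let $\pi$ be continuous on $Y$. For standard Gaussian vectors $g\in\mathbb R^n$ and $g'\in\mathbb R^m$, put
$$W=\mathbb E\max_{z\in Y}\,(g^Tz-\pi(z)),\qquad \gamma_m=\mathbb E\|g'\|\in[\sqrt m-1,\sqrt m].$$
Then
$$\mathbb E\max_{z\in Y}\,(\|Az\|-\pi(z))\le\gamma_m+W,\qquad \mathbb E\min_{z\in Y}\,(\|Az\|+\pi(z))\ge\gamma_m-W,$$
$$\mathbb E\min_{\|\xi\|=1}\max_{z\in Y}\,(\xi^TAz-\pi(z))\ge W-\gamma_m .$$
These three random variables are $1$-Lipschitz functions of $A$, so their variances are at most $1$.

**Lemma 1.** *If $m\asymp kL$, then w.h.p., uniformly in $i$, $z$ and $y$,*
$$\|a_i\|=(1+o(1))\sqrt m, \tag{4.1}$$
$$\big|\,\|Az\|-\sqrt m\|z\|\,\big|\le\sqrt{2L}\,\|z_{S^c}\|_1+3\sqrt k\,\|z\|, \tag{4.2}$$
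$$\max_{i\notin S}|a_i^Ty|\ge(1-o(1))\sqrt{2L}\,\|y\|. \tag{4.3}$$

*Proof.* Gaussian concentration and a union bound give (4.1), because $\log n=o(m)$.

For (4.2), let $Y$ be the whole sphere and $\pi(z)=\sqrt{2L}\|z_{S^c}\|_1$, as in [3]. Then
$$W^2\le k+n\,\mathbb E(|g_1|-\sqrt{2L})_+^2\le k+ne^{-L}=2k.$$
The first two comparison inequalities and Chebyshev's inequality give the claim.

For (4.3), let $\pi=0$, and let $Y$ consist of the vectors supported in $S^c$ with $m$ nonzero entries $\pm m^{-1/2}$. For fixed $\delta\in(0,1)$, the number of $i\notin S$ with $|g_i|>(1-\delta)\sqrt{2L}$ is binomial, with mean eventually at least $ke^{\delta L}\gg m$. So $W\ge(1-o(1))\sqrt{2mL}$. Now use the third comparison inequality and $\xi^TAz\le\sqrt m\max_{i\notin S}|a_i^T\xi|$. ∎

The next two lemmas are deterministic. The first represents any vector cheaply by wrong columns.

**Lemma 2.** *Let $d,D>0$. Suppose that $\|a_i\|\le D$ for all $i$, and that $\max_{i\notin S}|a_i^Ty|\ge d\|y\|$ for all $y$. Let $M=D^2/d^2$. For every $y\in\mathbb R^m$ and every integer $j\ge0$, there is $v$ supported in $S^c$ with*
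$$Av=y,\qquad R^j_\lambda(v)\le\Lambda_M(j)\,\|y\|/d.$$

*Proof.* The convex hull of $\{\pm a_i:i\notin S\}$ contains the ball of radius $d$. This proves the claim for $j\ge n$. We now pass from $j$ to $j-1$.

Let $c=\Lambda(j)$ and $\alpha=1-\lambda_j/c$. Choose $i\notin S$ with $|a_i^Ty|\ge d\|y\|$. Choose $\beta$ with the sign of $a_i^Ty$ and with $|\beta|=\alpha\|y\|/(Md)$. Then
$$\|y-\beta a_i\|\le\|y\|\sqrt{1-\frac{2\alpha-\alpha^2}M}\le\|y\|\left(1-\frac{\alpha-\alpha^2/2}M\right).$$
Represent $y-\beta a_i$ using the claim for $j$, and add $\beta$ to component $i$. Assigning the weight $\lambda_j$ to that component gives
$$R_\lambda^{j-1}(v)\le\frac{\|y\|}d\left[\frac{\lambda_j\alpha}M+c\left(1-\frac{\alpha-\alpha^2/2}M\right)\right]=\frac{\|y\|}d\left[c-\frac{(c-\lambda_j)^2}{2Mc}\right].$$
On $(j-1,j)$ we have $\lambda_j\le\Lambda\le c$, so $\Lambda'\le(c-\lambda_j)^2/(2Mc)$. The last bracket is therefore at most $\Lambda(j-1)$. ∎

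The second lemma shows that benign weights satisfy a null space property.

**Lemma 3.** *Suppose that $n\ge m+k$, that any $m$ columns of $A$ are independent, and that $\lambda$ is benign for $\mathcal X(s,\Gamma)$. Let $\nu=m+2-s$. Then $m\ge k$ and $\lambda_\nu>0$. Moreover, the weights $\tilde\lambda_i=\min(\lambda_i/\lambda_\nu,1)$ satisfy*
$$\sum_{i\le j}\tilde\lambda_ih_i+\sum_{i\in T}h_i\le R^j_{\tilde\lambda}(h_U) \tag{4.4}$$
*for all $h\in\ker A$ and $0\le j\le k-s$, where $T=\{j+1,\dots,j+s\}$ and $U=\{j+s+1,\dots,n\}$.*

*Proof.* If $m<k$, there is a nonzero $h\in\ker A$ supported in $S$. For the signal $x_i=\Gamma^{-i}$, $i\le k$, the function $R_\lambda(x+th)$ is affine near $t=0$. So $x$ is not the unique global minimizer. Hence $m\ge k$.

Part 1. Let $G(h)=R^j_\lambda(h_U)-\sum_{i\le j}\lambda_ih_i$. Given a nonzero $h\in\ker A$, define
$$x_i=X\Gamma^{-i}\ \ (i\le j),\qquad x_T=h_T,\qquad x_U=0,\qquad u=x-h.$$
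For large $X$, we have $x\in\mathcal X(s,\Gamma)$. Also the first $j$ components of $u$ are positive, strictly decreasing, and larger than all its other magnitudes. With $C=\sum_{i\le j}\lambda_ix_i$, we get $R_\lambda(u)=C+G(h)$ and $R_\lambda(x)\ge C$. Since $x$ is the unique global minimizer, $G(h)>0$.

Taking $j=0$ and $h$ supported in $\{1,\dots,m+1\}$ shows that $\lambda_\nu>0$.

Part 2. By Part 1 and homogeneity, $G$ is coercive on $\ker A$. It attains a minimum $V>0$ on the nonempty set $\{h\in\ker A:\sum_Th_i=1\}$. Construct $x$ and $u$ from a minimizer $h$.

The vector $h$ has at least $m+1$ nonzero components. So $u$ has at least $\nu-1$ nonzero components, and $u_T=0$. For small $g\in\ker A$, the components of $u-g$ in $T$ therefore have rank at least $\nu$. Hence
$$R_\lambda(u-g)\ge C+G(h+g)+\lambda_\nu\|g_T\|_1\ge C+V+(\lambda_\nu-V)\|g_T\|_1 .$$
If $V\le\lambda_\nu$, then $u\ne x$ is a local minimizer. Thus $V>\lambda_\nu$, and
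$$G(h)\ge\lambda_\nu\sum_{i\in T}h_i\qquad\text{for all }h\in\ker A. \tag{4.5}$$

Part 3. Fix signs $\sigma_i=\pm1$, and consider the cone $\{h\in\ker A:\sigma_ih_i\ge0,\ i\in U\}$. It is pointed, because the first $j+s\le m$ columns are independent.

If $h$ spans an extreme ray, then the kernel vectors supported in $U^c\cup\operatorname{supp}h_U$ form a line. Hence $h_U$ has at most $m+1-j-s$ nonzero components. So $R^j_\lambda(h_U)=\lambda_\nu R^j_{\tilde\lambda}(h_U)$, and (4.5) gives (4.4) on every extreme ray.

On the cone, the right side of (4.4) is a minimum of linear functions, so it is superadditive. Thus (4.4) holds on the whole cone. These cones cover $\ker A$. ∎

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and an integer $q\ge1$. Each of the following holds w.h.p., simultaneously for all the classes $\mathcal X(s,\Gamma)$, $\Gamma>1$.*

*(a) If $\lambda_{K+1}=1$ for some $K=O(k)$ and $m\le2(1-\varepsilon)M_\lambda L$, then $\lambda$ is not benign.*

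*(b) If $m\le2(1-\varepsilon)M^*L$, then no weight sequence is benign, even one chosen with knowledge of $A$.*

*(c) If $m\le2(1-\varepsilon)(k-s)L/(\log(k/s)+8q)$, then no weight sequence with at most $q$ values is benign.*

*Proof.* Let $\bar M\asymp k$ and $m\le2\bar ML$. We claim that w.h.p. every benign $\lambda$ satisfies
$$M_{\tilde\lambda}\le(1+o(1))\bar M. \tag{4.6}$$

Regard $A$ as the first $m$ rows of a Gaussian matrix with $\lceil2\bar ML\rceil$ rows. By Lemma 1, the larger matrix satisfies the hypotheses of Lemma 2 with
$$D=(1+o(1))\sqrt{2\bar ML},\qquad d=(1-o(1))\sqrt{2L}.$$
By (4.2), we may also assume that its first $k$ columns have operator norm at most $D$. Deleting rows preserves all these properties.

Let $M=D^2/d^2$, and let $Q$ and $\Lambda$ refer to $\tilde\lambda$. For an integer $j\le k-s$, set
$$h_S=(\tilde\lambda_1,\dots,\tilde\lambda_j,\underbrace{1,\dots,1}_{s},0,\dots,0),$$
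so that $\|h_S\|^2=Q(j)$. Complete it to a kernel vector by applying Lemma 2 to $y=-Ah_S$. Then (4.4) gives $Q(j)\le\Lambda_M(j)\sqrt{MQ(j)}$, that is, $Q(j)\le M\Lambda_M(j)^2$. Since $Q(t)\le(1+1/s)Q(\lfloor t\rfloor)$, we obtain $M_{\tilde\lambda}\le(1+1/s)M$. This proves (4.6).

Part (b) follows from (4.6) and Theorem 1. As $M^*\ge s$, part (b) also settles (a) and (c) when $m\le sL$. So assume $m>sL$. For (a), we have $\nu>K$ eventually, so $\tilde\lambda=\lambda$ and (4.6) applies. For (c), the sequence $\tilde\lambda$ has at most $q$ values, and we combine (4.6) with Theorem 2. ∎

## 5 Recovery above the Threshold

We now show that no representation by wrong columns is much cheaper than the greedy one. A single column may be highly correlated with the residual left by earlier columns. However, every partial sum of the squared correlations is controlled.

Let $S'\supseteq S$ and $z\in\mathbb R^n$. List the nonzero components of $z$ outside $S'$ as $i_1,\dots,i_N$, by nonincreasing magnitude, with ties broken by index. Define
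$$r_0=Az_{S'},\qquad r_p=r_{p-1}+z_{i_p}a_{i_p},\qquad c_p=\frac{|a_{i_p}^Tr_{p-1}|}{\sqrt{2L}\,\|r_{p-1}\|}, \tag{5.1}$$
with $c_p=0$ if $r_{p-1}=0$. Rescaling $z$ does not change $c_p$.

**Lemma 4.** *Fix $B>0$. W.h.p., for all $f\le k$, all $S'\supseteq S$ with $|S'|=k+f$, and all $z\in\mathbb Z^n$ with $\|z\|_1\le Bk$,*
$$\sum_{p\le l}c_p^2\le l+f+k/\sqrt L\qquad\text{for all }l\le N.$$

*Proof.* Deleting the components $i_{l+1},\dots,i_N$ gives another admissible vector, so it suffices to treat $l=N$.

Fix $(S',z)$. The column $a_{i_p}$ is independent of the columns used before it. So $2L\sum_pc_p^2$ is stochastically at most a $\chi^2_N$ variable. By Chernoff's bound with parameter $(1-1/L)/2$, the failure probability is at most
$$L^{N/2}\exp\big(-(L-1)(N+f+k/\sqrt L)\big).$$

We have $\binom nl\le(n/k)^lk^l/l!\le e^{lL+k}$ and $N\le Bk$. On a given set of $O(k)$ coordinates, there are $e^{O(k)}$ integer vectors of $\ell_1$ norm at most $Bk$. So there are at most $e^{(N+f)L+O(k)}$ pairs $(S',z)$ with given $N$ and $f$. The total failure probability is at most $\exp(O(k\log L)-k\sqrt L)\to0$. ∎

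The next lemma constructs a potential that turns these bounds into a lower bound on the penalty. The monotonicity of $F$ is essential, because it permits summation by parts.

**Lemma 5.** *Fix $M>0$ and an integer $0\le j\le n$. There are a nonincreasing function $\phi:(0,\infty)\to[0,1]$ and nondecreasing functions $\psi,F$ on $[0,\infty)$, with $0\le F\le\psi\le1/(2\sqrt M)$, such that the following hold. For all $E>0$ and $b,c\ge0$,*
$$\phi(E)\left(cb-\frac{\sqrt M\,b^2}{2E}\right)\le\psi(b)+(c^2-1)F(b). \tag{5.2}$$
*With $\Phi(E)=\int_0^E\phi$, every $v\in\mathbb R^n$ satisfies*
$$\sum_i\psi(|v_i|)\le R^j_\lambda(v)+\sqrt M\,\big(\Phi(1)-\Lambda_M(j)\big). \tag{5.3}$$

*Proof.* Part 1: construction. Let $\alpha=1-\lambda/\Lambda\in[0,1]$, so that $\Lambda'=\alpha^2\Lambda/(2M)$. On $[j,n]$, define $\rho$ by
$$\rho(j)=1,\qquad\rho'=-\rho\,(\alpha-\alpha^2/2)/M.$$
This is the continuous version of the residual norm in Lemma 2.

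Put $\phi(\rho(t))=\Lambda(t)$. This is consistent, since $\Lambda$ is constant on any interval where $\rho$ is constant. Put $\phi=1$ on $(0,\rho(n)]$ and $\phi=0$ on $(1,\infty)$. Then $\phi$ is nonincreasing, and integration by parts gives
$$\Phi(1)=\rho(n)-\int_j^n\Lambda\rho'=\Lambda(j)+\int_j^n\rho\Lambda'. \tag{5.4}$$

Define
$$\chi(\omega)=\sup_{0<E\le1}\frac{E\,(\phi(E)-\omega)_+^2}{2\sqrt M\,\phi(E)},\qquad \psi(b)=\min_{\omega\in\{0,\lambda_1,\dots,\lambda_n\}}\big(\omega b+\chi(\omega)\big).$$
Let $\omega_b$ attain the minimum, and set
$$F(b)=\tfrac12\omega_bb+\chi(\omega_b)=\tfrac12\big(\psi(b)+\chi(\omega_b)\big).$$
Both $\chi$ and $b\mapsto\omega_b$ are nonincreasing, and $\psi$ is nondecreasing. So $F$ is nondecreasing. Also $0\le F\le\psi\le\chi(0)\le1/(2\sqrt M)$.

Part 2: proof of (5.2). The right side is nonnegative, so we may assume $E\le1$. Write $\phi=\phi(E)$ and $\omega=\omega_b$. The arithmetic-geometric mean inequality gives
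$$\phi cb\le\omega cb+(\phi-\omega)_+cb\le\omega b\,\frac{1+c^2}2+\chi(\omega)c^2+\frac{\sqrt M\phi\,b^2}{2E}.$$
The first two terms of the last expression add up to $\psi(b)+(c^2-1)F(b)$.

Part 3: proof of (5.3). Fix a noninteger $t\in(j,n)$, and let $\omega=\lambda(t)$ and $H=\rho\,(\Lambda-\omega)_+^2/\Lambda$. We have $(\rho/\Lambda)'=-\alpha\rho/(M\Lambda)$ and $2\Lambda'=\alpha(\Lambda-\lambda)/M$. Hence
$$H'=\frac{\alpha\rho}{M\Lambda}\,(\Lambda-\omega)_+\,(\omega-\lambda).$$
Since $\lambda$ is nondecreasing, $H$ is largest at $t$. Values $E<\rho(n)$ do not increase the supremum defining $\chi$. Therefore
$$\chi(\lambda(t))=\frac{H(t)}{2\sqrt M}=\sqrt M\,\rho(t)\Lambda'(t).$$
As $\chi(1)=0$, equation (5.4) gives $\sum_{i\ge1}\chi(\lambda_{j+i})=\sqrt M(\Phi(1)-\Lambda(j))$. Now sum the inequalities $\psi(|v|_{[i]})\le\lambda_{j+i}|v|_{[i]}+\chi(\lambda_{j+i})$. ∎

**Lemma 6.** *Suppose that $M=m/(2L)\asymp k$ and that $\lambda_{K+1}=1$ for some $K=O(k)$. Let $f\le k$ be an integer with $f\asymp k$. For $h\in\ker A$, let $S'$ consist of $S$ and the indices of the $f$ largest magnitudes of $h$ outside $S$. W.h.p., for all $h\in\ker A$ and all integers $0\le j\le n$,*
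$$R^j_\lambda(h_{S'^c})\ge\big(\sqrt M\,\Lambda_M(j)-2\sqrt f\big)\,\|h_{S'}\|.$$

*Proof.* If $h_{S'}=0$, then $h=0$. So we normalize $\|h_{S'}\|=1$, and then $|h_i|\le1/\sqrt f$ outside $S'$. We may assume $f\le M$ and $R_\lambda^j(h_{S'^c})\le\sqrt M$, since otherwise the claim is trivial. At most $K$ weights differ from $1$, so
$$\|h\|_1\le\sqrt{2k}+K/\sqrt f+\sqrt M\le C\sqrt k$$
for a constant $C$.

Part 1: rounding. Let $\gamma>0$ be a small constant and $\eta=\gamma/\sqrt k$. Round each component of $h$ toward zero to a multiple of $\eta$. Call the result $z$, and let $y=h-z$. Then $\|y\|^2\le\eta\|h\|_1\le C\gamma$, and Lemma 4 applies to $z/\eta$ with $B=C/\gamma$.

Since $|h|=|z|+|y|$, an optimal assignment of weights for $h_{S'^c}$ shows that
$$R^j_\lambda(h_{S'^c})\ge R^j_\lambda(z_{S'^c})+\|y_{S^c}\|_1-(K+f)\eta. \tag{5.5}$$
Use the notation (5.1) for $z$, and put $b_p=|z_{i_p}|$ and $E_p=\|r_p\|/\sqrt m$. We have $r_0=Az_{S'}$ and $r_N=-Ay$. So (4.2) gives
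$$E_0\ge1-\|y\|-\sqrt{f/M}-o(1),\qquad E_N\le2\|y\|+\|y_{S^c}\|_1/\sqrt M. \tag{5.6}$$

Part 2: one step. Let $N'$ be the first $p\ge0$ with $E_p\le k^{-1/4}$, or $N$ if there is none. By (4.1), $|E_p-E_{p-1}|\le2/\sqrt f$. So there is $\delta=o(1)$ such that, for $1\le p\le N'$, we have $E_p>0$ and
$$E_{p-1}\le(1+\delta)E_p,\qquad E_{p-1}^2-E_p^2\le\frac{2c_pb_pE_{p-1}}{\sqrt M}-(1-\delta)b_p^2 .$$
Because $\phi$ is nonnegative and nonincreasing,
$$\Phi(E_{p-1})-\Phi(E_p)\le\phi(E_p)(E_{p-1}-E_p)\le\phi(E_p)\,\frac{E_{p-1}^2-E_p^2}{2E_p}.$$
Let $\hat c_p=c_p(1+\delta)/(1-\delta)$. Using (5.2), whose right side is nonnegative, we get
$$\begin{aligned}\sqrt M\big(\Phi(E_{p-1})-\Phi(E_p)\big)&\le(1-\delta)\,\phi(E_p)\left(\hat c_pb_p-\frac{\sqrt Mb_p^2}{2E_p}\right)\\ &\le\psi(b_p)+(\hat c_p^2-1)F(b_p).\end{aligned} \tag{5.7}$$

Part 3: summation. By Lemma 4 and $N=O(k)$, all partial sums of $\hat c_p^2-1$ are at most $f+o(k)$. The sequence $F(b_p)$ is nonnegative and nonincreasing. Summation by parts gives
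$$\sum_{p\le N'}(\hat c_p^2-1)F(b_p)\le\frac{f+o(k)}{2\sqrt M}\le\tfrac12\sqrt f+o(\sqrt k).$$
Sum (5.7) over $p\le N'$ and apply (5.3). Since $\Phi(1)-\Phi(E_0)\le(1-E_0)_+$ and $\Phi(E_{N'})\le E_N+k^{-1/4}$, we obtain
$$R^j_\lambda(z_{S'^c})+\sqrt ME_N\ge\sqrt M\Lambda(j)-\sqrt M(1-E_0)_+-\tfrac12\sqrt f-o(\sqrt k).$$
With (5.5) and (5.6), this yields
$$R^j_\lambda(h_{S'^c})\ge\sqrt M\Lambda(j)-\tfrac32\sqrt f-3\sqrt{MC\gamma}-(K+f)\gamma/\sqrt k-o(\sqrt k).$$
All errors are uniform in $h$ and $j$. For a sufficiently small constant $\gamma$, the last three terms eventually total at most $\frac12\sqrt f$. ∎

The reweighted algorithm of [1] chooses a permutation $w^l$ of $\lambda$ with $\langle w^l,|u^l|\rangle=R_\lambda(u^l)$, and then computes
$$u^{l+1}\in\operatorname*{argmin}\{\langle w^l,|u|\rangle:\ Au=Ax\}. \tag{5.8}$$
It stops when every admissible $w^l$ has been used before.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and $\Gamma\ge700/\varepsilon^2$. Suppose that $\lambda_{K+1}=1$ for some $K=O(k)$, and that $m\ge2(1+\varepsilon)M_\lambda L$. Then w.h.p. $\lambda$ is benign for $\mathcal X(s,\Gamma)$. Moreover, for every $x$ in the class and every $u^0$, the iteration (5.8) reaches $x$ in finitely many steps, and*
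$$R_\lambda(u^{l+1})-R_\lambda(x)\le\left(1-\frac{\varepsilon^2s}{2000k}\right)\big(R_\lambda(u^l)-R_\lambda(x)\big),\qquad l\ge1.$$

*Proof.* Let $f=\lfloor\varepsilon^2s/324\rfloor$ and $N_j=Q(\min(j,k-s))\ge s$. By (3.3), Lemma 6 applies to the first $\lceil2(1+\varepsilon)M_\lambda L\rceil$ rows of $A$, whose kernel contains $\ker A$. For the corresponding $M$, definition (3.2) and monotonicity give
$$\sqrt M\Lambda_M(j)\ge\sqrt{(1+\varepsilon)N_j}\ge\sqrt{N_j}+\tfrac\varepsilon3\sqrt s\ge\sqrt{N_j}+6\sqrt f .$$

Let $x\in\mathcal X(s,\Gamma)$ and $u=x+h$, where $0\ne h\in\ker A$. Let $w$ be any permutation of $\lambda$ with $\langle w,|u|\rangle=R_\lambda(u)$. With $S'$ as in Lemma 6, put
$$E=\|h_{S'}\|>0,\qquad\tau=E/\sqrt f,\qquad J=\{i:|u_i|>\tau\},\qquad j=|J|.$$
Then $J\subseteq S'$, and $w$ places the weights $\lambda_1,\dots,\lambda_j$ on $J$. Hence
$$\sum_{i\notin S}w_i|u_i|\ge R^j_\lambda(h_{S'^c})\ge\big(\sqrt{N_j}+4\sqrt f\big)E. \tag{5.9}$$

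Part 1: no spurious local minimizers. Split $S\setminus J$ into three sets. Let $U_1$ contain the indices with $|x_i|>2\tau$. Among the other indices, let $T$ contain those of the $s$ largest $|x_i|$, or all of them if there are fewer. Let $U_2$ be the rest. We bound $\sum w_i(|x_i|-|u_i|)$ on each part of $S$.

- On $(J\cap S)\cup T$, note that $|T|\le s$ and $j+|T|\le k+f$. The first bound if $j\le k-s$, and the second otherwise, gives $\sum_{J\cup T}w_i^2\le N_j+f$. By Cauchy–Schwarz, the contribution is at most $(\sqrt{N_j}+\sqrt f)E$.
- On $U_1$ we have $|h_i|>\tau$. The contribution is at most $\sum_{U_1}|h_i|\le E^2/\tau=\sqrt fE$.
- On $U_2$, the decay of $x$ bounds the contribution by $2\tau s/(\Gamma-1)$. This is at most $\sqrt fE$, because $\Gamma-1\ge2s/f$ for large $k$.

Subtracting these bounds from (5.9) gives
$$R_\lambda(u)-\langle w,|x|\rangle\ge\sqrt fE>0. \tag{5.10}$$
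For $0<t\le1$ it follows that
$$R_\lambda((1-t)u+tx)\le(1-t)R_\lambda(u)+t\langle w,|x|\rangle<R_\lambda(u).$$
So no feasible $u\ne x$ is a local minimizer, and $\lambda$ is benign.

Part 2: convergence. Since $R_\lambda(u_J)\le R_\lambda(u_{S'})\le R_\lambda(x)+\|h_{S'}\|_1$, we have
$$\langle w,|x|\rangle\le R_\lambda(u_J)+k\tau+\|h_S\|_1\le R_\lambda(x)+4kE/\sqrt f .$$
Together with (5.10), this gives
$$\langle w,|x|\rangle-R_\lambda(x)\le\frac{4k}{4k+f}\,\big(R_\lambda(u)-R_\lambda(x)\big).$$
As $x$ is feasible in (5.8), we have $R_\lambda(u^{l+1})\le\langle w^l,|x|\rangle$. The stated rate follows.

Finally, suppose that $u^l\ne x$ and $w^l=w^{l'}$ for some $l'<l$. Then $R_\lambda(u^l)\le R_\lambda(u^{l'+1})\le\langle w^l,|x|\rangle$, which contradicts (5.10). So no permutation is repeated before $x$ is reached. There are finitely many permutations, and the algorithm cannot stop earlier. ∎

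## 6 Comparison of Weights

Theorems 1, 3 and 4 identify $2M^*\log(n/k)$ as the best threshold for large $\Gamma$. Table 1 gives the thresholds as fractions of the $\ell_1$ threshold. Its entries are solutions of (3.4) and (3.5), not simulation results.

**Table 1.** The ratio $M_\lambda/k$.

| $k/s$ | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\ell_1$ | 1 | 1 | 1 | 1 | 1 |
| ISD with the best fixed $K$ | 1 | 0.727 | 0.514 | 0.413 | 0.239 |
| Optimal weights (3.6) | 1 | 0.613 | 0.353 | 0.248 | 0.105 |

When $k/s$ is large, the leading term does not depend on $\Gamma$.

**Corollary 1.** *Fix $\Gamma>1$, $\varepsilon\in(0,1)$ and $q\ge2$, and let*
$$m_0=\frac{k\log(n/k)}{2\log(k/s)}.$$
*There is $\kappa_0=\kappa_0(\Gamma,\varepsilon,q)$ such that, if $k/s\ge\kappa_0$, the following hold w.h.p. for $\mathcal X(s,\Gamma)$.*

- *Suitable geometric weights are benign if $m\ge(1+\varepsilon)m_0$. No weights are benign if $m\le(1-\varepsilon)m_0$.*
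- *Suitable ISD weights are benign if $m\ge(4+\varepsilon)m_0$. No weights with at most $q$ values are benign if $m\le(4-\varepsilon)m_0$.*

*Proof.* As $k/s\to\infty$, the solution of (3.5) is asymptotic to $k/(4\log(k/s))$, and the solution of (3.4) is asymptotic to $k/\log(k/s)$. The negative statements follow from Theorem 3(b) and (c), with $\varepsilon/8$ in place of $\varepsilon$.

For the positive statements, choose an integer $N$ with $\Gamma^N\ge700(8/\varepsilon)^2$. Then $\mathcal X(s,\Gamma)\subseteq\mathcal X(Ns,\Gamma^N)$. Apply Theorem 4 to the larger class, with $\varepsilon/8$ in place of $\varepsilon$. Replacing $s$ by $Ns$ changes neither asymptotic formula. ∎

**Remark.** In the notation of [1], the optimal weights are $\lambda_i=\frac12e^{-r(K-i)/K}$ for $i\le K$, with $K=k-s$ and $r=\frac12\log(M^*/s)$. They do not depend on $n$.

## 7 Conclusion

For fast decaying signals, one differential equation determines when nonconvex sorted $\ell_1$ minimization has no spurious local minimizers. The resulting design problem has an explicit and asymptotically unique solution, which supports the geometric weights chosen empirically in [1]. For large $k/s$, these weights need a quarter of the measurements required by ISD or two-level weights.

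The results have three limits. They are asymptotic, with $n/k\to\infty$. For a fixed ratio $k/s$, the exact constant is established only for large $\Gamma$. Finally, the lower bounds concern fixed weights and guarantees that hold for the whole signal class at once. They do not exclude success on a particular signal, from a particular starting point, or with weights that change during the iterations, as in the experiments of [1].
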